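# A derivative-free residual method with nearly optimal complexity for planar steady state reaction-diffusion problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the five-point discretization $F(v)=0$ of $-\operatorname{div}(\delta(x,\varphi)\nabla\varphi)+g(x,\varphi)=s(x)$ on an $N\times N$ grid of the unit square, with zero boundary values. The coefficient $\delta$ is bounded above and away from zero, $\delta$ and $g$ are Lipschitz in $\varphi$, $g$ is nondecreasing, and $g(\cdot,0)-s$ is bounded. No continuity in $x$, differentiability or smallness of the data is assumed, so $F$ need not be monotone or a gradient. We construct step-lengths, depending only on $N$ and an upper bound for $\delta$, with which the iteration $v\leftarrow v-\alpha F(v)$ reaches residual $\varepsilon$ in $N^{1+o(1)}\ln(1/\varepsilon)$ evaluations. This holds on all sufficiently fine grids, from any starting point whose residual is bounded in the discrete $L^2$ norm independently of $N$, for instance from zero. The exponent $1$ is optimal among all methods that form linear combinations of residuals.

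**Keywords:** Nonlinear equations, Derivative-free algorithm, Residual method, Evaluation complexity, Reaction-diffusion problems.

## 1 Introduction

We study the system of $n=N^2$ nonlinear equations

$$F(v)\equiv A(v)v+G(v)-s=0, \tag{1}$$

obtained by applying finite differences on an $N\times N$ grid to

$$-\operatorname{div}(\delta(x,\varphi)\nabla\varphi)+g(x,\varphi)=s(x)\ \text{ in }(0,1)^2,\qquad \varphi=0\ \text{ on the boundary}. \tag{2}$$

A *residual method* for (1) is an iteration

$$v_k=v_{k-1}-\alpha_kF(v_{k-1}) \tag{3}$$

with scalar step-lengths $\alpha_k$. It uses no Jacobian, no linear solver and no momentum.

Batta, La Cruz and Noguera [1] applied to this problem a bound constrained residual method derived from DF-SANE [2]. Their convergence statement gives no rate, and it presupposes a smallness condition of Galligani [3] that makes $F$ monotone. In their experiment the number of evaluations grows from 93 at $N=10$ to 1055 at $N=60$, roughly as $N^{1.36}$, and they identify ill-conditioning as the main difficulty. This raises the question of how the cost of (3) must grow when the grid is refined.

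The ratio $\kappa$ of the extreme eigenvalues of $A(v)$ has order $N^2$. For general strongly monotone mappings the optimal cost has order $\kappa$, and it is attained by the extragradient method (see [4]). For gradients of strongly convex functions, the silver step-lengths [5] give order $\kappa^{0.786\ldots}$, which corresponds to $N^{1.57\ldots}$. That exponent is sharp for predetermined steps [6,7], and adaptive steps have recently improved it slightly [8].

For symmetric linear systems, Chebyshev step-lengths give order $\sqrt\kappa$ [9], and they can be ordered so as to control additive errors [10,11]. They are also applied to nonlinear diffusion under the name of super-time-stepping [12]. The nonlinear guarantees of order $\sqrt\kappa$ known to us for such schemes require a perturbation with small Lipschitz constant [13], or a separable problem [14]. In (1) the nonlinearity lies in the term of highest order, and its Lipschitz constant has order $N^2$. We know of no earlier bound below order $N^2$ for solving (1), with large data, by linear combinations of residuals.

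We prove that the optimal exponent of $N$ is $1$, and that step-lengths alone attain it. Suppose that $\delta$ is bounded above and away from zero, that $\delta$ and $g$ are Lipschitz in $\varphi$, and that $g$ is nondecreasing. Suppose also that $F(0)$ and $F(v_0)$ are bounded in the discrete $L^2$ norm independently of $N$. Then, for large $N$, an explicit sequence of positive step-lengths solves (1) in $N^{1+o(1)}\ln(1/\varepsilon)$ evaluations (Theorem 2). Moreover, all iterates stay uniformly close to the solution of $u'=-F(u)$. They therefore respect the bounds given by the maximum principle, up to a margin that tends to zero.

The step-lengths are built recursively, and each long step is surrounded by shorter cycles that damp high frequencies. Damping between long steps appears in [15,16], and recursive schedules appear in [5,10,15]. The new ingredient is a schedule that is nearly as fast as Chebyshev's and is provably stable under step-dependent perturbations of the same order as the operator.

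Section 2 presents the method and this stability property. Section 3 treats the reaction-diffusion problem, Section 4 gives the lower bounds, and Section 5 contains final comments.

Throughout, $\langle\cdot,\cdot\rangle$ is a fixed positive multiple of the Euclidean inner product and $\|\cdot\|$ is its norm. For a symmetric positive definite matrix $A$ we write $\|w\|_A=\langle Aw,w\rangle^{1/2}$. The *polynomial* of a list $(\alpha_1,\dots,\alpha_m)$ is $\prod_k(1-\alpha_k\lambda)$. A *tail* of a list is what remains after deleting any number of its first entries.

## 2 Description of the method and its convergence

Fix $L>0$ and an integer $M\ge50$. Let $\xi_1\ge\dots\ge\xi_{M-1}$ be the numbers $4\sin^2(i\pi/M)$, $1\le i\le M-1$, in nonincreasing order. Put

$$\theta=\frac{M^2-1}{12},\qquad t_j=\frac{\theta^j}{L},\qquad H=\sum_{i=1}^{2M}\frac1i,\qquad W_j=M^{5M}(3H)^j .$$

The polynomial $Q(x)=\prod_i(1-x/\xi_i)$ is the Fejér kernel. We use the classical identities

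$$Q(4\sin^2\vartheta)=\frac{\sin^2M\vartheta}{M^2\sin^2\vartheta},\qquad \prod_i\xi_i=M^2,\qquad \sum_i\frac1{\xi_i}=\theta. \tag{4}$$

The list $S_0$ consists of the single step $t_0$. The list $S_{j+1}$ consists of $2M$ copies of $S_j$, with the step $t_j/\xi_i$ inserted after the $i$th copy for $1\le i\le M-1$. The method repeats one list $S_j$.

**Algorithm 1**

> **Require:** $v_0$, $L>0$, $M\ge50$, $j\ge0$, $\varepsilon>0$;
> $v\leftarrow v_0$;
> **while** $\|F(v)\|>\varepsilon$ **do**
> &emsp;**for** each entry $\alpha$ of $S_j$, in order, **do** $v\leftarrow v-\alpha F(v)$; &emsp;`// one cycle`
> **end while**

**Remark 1.** Let $m_j$ be the number of entries of $S_j$, and let $T_j$ be their sum. Then $m_{j+1}=2Mm_j+M-1$ and $T_{j+1}=2MT_j+t_{j+1}$. Since $\theta\ge4M$, induction gives

$$m_j+1\le2(2M)^j,\qquad t_j\le T_j\le2t_j. \tag{5}$$

For large $M$, the cost $m_j$ thus grows with $j$ only slightly faster than $(Lt_j)^{1/2}$, while $W_j$ grows as a small power of $Lt_j$.

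Let $p_j$ be the polynomial of $S_j$. For $0\le i<2M$, let $\pi_i$ be the polynomial of the part of $S_{j+1}$ that precedes copy number $i+1$, and let $\pi_{2M}=p_{j+1}$. Thus

$$\pi_i(\lambda)=p_j(\lambda)^iQ_i(t_j\lambda),\qquad Q_i(x)=\prod_{l\le\min\{i,M-1\}}(1-x/\xi_l).$$

Proposition 1 collects the scalar estimates that we need.

**Proposition 1.** *Let $j\ge0$, $\lambda\in[0,L]$ and $x=t_j\lambda$. The following statements hold.*

1. *$|p_j(\lambda)|\le 1/(1+x)$.*
2. *$|\pi_i(\lambda)|\le\dfrac{1+x}{1+(i+1)x}$ for $0\le i<2M$, and $|\pi_i(\lambda)|\le\dfrac1{1+\theta x}$ for $M\le i\le2M$.*
3. *The polynomial of any tail of $S_{j+1}$, or of $S_{j+1}$ without its last copy of $S_j$, has modulus at most $16^M$ at $\lambda$.*

*Proof.* We first show that

$$0\le Q(x)\le\frac1{1+\theta x}\qquad\text{for }0\le x\le4. \tag{6}$$

With $x=4\sin^2\vartheta$, and away from the zeros of $Q$, we have $1/Q(x)=1+\Gamma(\vartheta)\sin^2\vartheta$, where

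$$\Gamma(\vartheta)=M^2\csc^2M\vartheta-\csc^2\vartheta=\sum_{i=1}^{M-1}\csc^2(\vartheta+i\pi/M).$$

On $|\vartheta|<\pi/M$ this function is even and convex, so $\Gamma\ge\Gamma(0)=4\theta$. On $[\pi/M,\pi/2]$ we have $\Gamma\ge M^2-M^2/4\ge4\theta$. This proves (6).

Statement 1 is clear for $j=0$, and statement 2 with $i=2M$ is statement 1 for $j+1$. It therefore suffices to deduce 2 from 1.

Let $x\le4$ and $1\le i\le M-1$. If $x\le2\xi_i$, every factor of $Q_i$ has modulus at most one. Otherwise every omitted factor has modulus at least one, so $|Q_i|\le Q\le1$. Hence $|\pi_i|\le(1+x)^{-i}$ for all $i$. Bernoulli's inequality gives the first bound, and (6) gives the second.

Let $x>4$. Then $|1-x/\xi_l|/(1+x)\le1/\xi_l$. At least $M/2-1$ of the $\xi_l$ are at least $2$, and $2^{M/2-1}\ge M^2$. The products $\xi_1\cdots\xi_i$ first increase and then decrease to $M^2$, so they are at least $\min\{2^i,M^2\}$. Consequently $|\pi_i|\le1/(i+1)$ for $i<2M$, and $|\pi_i|\le M^{-2}(1+x)^{-1}$ for $i\ge M$. Both bounds follow.

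Finally we prove 3. Such a tail consists of a tail of one copy of $S_j$, followed by a remainder. The remainder either contains only copies of $S_j$, or consists of pairs (step $t_j/\xi_l$, copy of $S_j$) followed by at least $M-1$ further copies. Each pair contributes a factor of modulus at most $4/\xi_l$, and $4/\xi_l\ge1$. By (4), the remainder contributes at most

$$\max\{1,(4/(1+x))^{M-1}\}\le4^M.$$

It contributes at most $1$ if $x\ge3$. The same is true if $x\le1/\theta$, because $1/\xi_l\le\theta$. For fixed $\lambda$, at most two indices $j$ satisfy $1/\theta<t_j\lambda<3$. Multiplying over all levels gives 3. $\square$

Proposition 2 is the stability property of the schedule. The perturbations in it are arbitrary vectors, and they may transfer error between any two parts of the spectrum.

**Proposition 2.** *Let $A$ be symmetric positive definite with $\|A\|\le L$, let $\sigma\ge0$, and let $0\le\eta\le1/W_j$. Write $S_j=(\alpha_1,\dots,\alpha_m)$, and suppose that*

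$$z_k=z_{k-1}-\alpha_k(Az_{k-1}+q_k),\qquad \|q_k\|\le\eta(\|Az_{k-1}\|+\sigma),\qquad 1\le k\le m. \tag{7}$$

*Put $\nu_j(z)=\|A(I+t_jA)^{-1}z\|+\sigma$. Then*

$$\Pi:=\sum_{k=1}^m\alpha_k(\|Az_{k-1}\|+\sigma)\le W_jt_j\nu_j(z_0), \tag{8}$$

$$\|(I+t_jA)(z_m-p_j(A)z_0)\|\le\eta W_jt_j\nu_j(z_0). \tag{9}$$

*Proof.* Define $B_j=\theta(3H)^j$ and $E_j=4\theta\,16^MB_j$. Since $12\theta<M^2$, we have $(3\theta)^{2M}E_j\le W_j$. We prove by induction that (8) holds with $B_j$, and (9) with $E_j$, in place of $W_j$. For $j=0$ they hold with the constants $2$ and $4$, because $\|I+t_0A\|\le2$.

Consider a run of $S_{j+1}$, and put $t=t_j$ and $\nu=\nu_{j+1}(z_0)$. Let $z^{(i)}$ be the vector at the start of copy $i+1$, and let $z^{(2M)}$ be the final vector. Put

$$d_i=z^{(i)}-\pi_i(A)z_0,\qquad \nu^{(i)}=\nu_j(z^{(i)}).$$

Proposition 1(2) and the spectral theorem give

$$\nu^{(i)}\le\frac{\theta\nu}{i+1}+\frac{\|d_i\|}{t}\quad(0\le i<2M),\qquad \nu^{(2M-1)}\le\nu+\frac{\|d_{2M-1}\|}{t}. \tag{10}$$

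*A rough bound for $d_i$.* By the induction hypothesis, copy $i+1$ ends at a vector

$$y_i=p_j(A)z^{(i)}+e_i,\qquad \|(I+tA)e_i\|\le\eta E_jt\nu^{(i)}.$$

In particular, $\|Ay_i\|+\sigma\le2\nu^{(i)}$. Let $a_i$ be the step inserted after this copy, with $a_i=0$ if there is none. Then $\sum_ia_i=\theta t$, and

$$d_{i+1}=(I-a_iA)(p_j(A)d_i+e_i)-a_iq,\qquad \|q\|\le2\eta\nu^{(i)}.$$

Since $\|(I-a_iA)(I+tA)^{-1}\|\le\theta$ and $\eta E_j\le1$, we obtain

$$\|d_{i+1}\|\le\theta\|d_i\|+2\theta\eta E_jt\nu^{(i)}\le3\theta\|d_i\|+2\theta^2\eta E_jt\nu .$$

As $d_0=0$, it follows that $\|d_i\|\le((3\theta)^i-1)\theta\eta E_jt\nu\le t\nu$ for $i<2M$. Thus (10) becomes

$$\nu^{(i)}\le\frac{2\theta\nu}{i+1},\qquad \nu^{(2M-1)}\le2\nu. \tag{11}$$

*Proof of (8).* We add the contributions of the copies and of the inserted steps. By (11) and $H\ge4$,

$$\Pi\le\sum_{i<2M}(B_jt+2a_i)\nu^{(i)}\le(2HB_j+4\theta)\,\theta t\nu\le B_{j+1}t_{j+1}\nu .$$

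*Proof of (9).* The rough bound loses a factor $(3\theta)^{2M}$, which must not accumulate over the levels. We therefore return to the individual steps. By (7), each of $d_{2M-1}$ and $d_{2M}$ is a sum of terms $-\alpha_kP_k(A)q_k$, where $P_k$ is the polynomial of a tail as in Proposition 1(3). Hence both vectors have norm at most $16^M\eta\Pi$. Using also $d_{2M}=p_j(A)d_{2M-1}+e_{2M-1}$ and (11), we get

$$\begin{aligned}\|(I+\theta tA)d_{2M}\|&\le\|d_{2M}\|+\theta\|d_{2M-1}\|+2\theta\eta E_jt\nu\\&\le\eta\big((1+\theta)16^MB_{j+1}+2E_j\big)t_{j+1}\nu\le\eta E_{j+1}t_{j+1}\nu .\qquad\square\end{aligned}$$

We now apply this result to one cycle of Algorithm 1, started at a point $v$. Write $t=t_j$, $W=W_j$ and $r=F(v)$.

**Assumption 1.** *There are a symmetric matrix $A$ with eigenvalues in $[\mu,L]$, $\mu>0$, and numbers $\eta,\omega\ge0$ with the following properties.*

*i) $6\eta W\le1$ and $5W\omega t\le1$.*

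*ii) Put $\sigma=5W\omega\|r\|_{A^{-1}}$ and $\Delta=W(t^{1/2}\|r\|+t\sigma)$. For all $w,w'$ in the ball $\{w:\|w-v\|_A\le\Delta\}$,*

$$\|F(w')-F(w)-A(w'-w)\|_{A^{-1}}\le\eta\big(\|w'-w\|_A+\omega\|w'-w\|_{A^{-1}}\big). \tag{12}$$

The matrix $A$ is used only in the analysis. The term containing $\omega$ will accommodate the lower order terms that destroy the monotonicity of (1).

**Theorem 1.** *Let Assumption 1 hold. Let $v_0=v,v_1,\dots,v_m$ be the iterates of the cycle. Then, for $0\le k\le m$,*

$$\|v_k-v\|_A\le\Delta,\qquad \|F(v_k)-r\|_{A^{-1}}\le2\Delta, \tag{13}$$

*and*

$$\|F(v_m)\|^2\le\frac{\|r\|^2}{1+\mu t}+t\sigma^2. \tag{14}$$

*Proof.* Put $z_k=A^{-1/2}F(v_k)$, and define $q_k$ by the equality in (7). Let $D=\|A(I+tA)^{-1}z_0\|$ and $\nu=D+\sigma$. We have $D\le t^{-1/2}\|r\|$, $tD\le\|z_0\|$ and $t\sigma\le\|z_0\|$. Hence

$$Wt\nu\le\min\{\Delta,\,2W\|z_0\|\}.$$

Suppose that $q_1,\dots,q_{k-1}$ satisfy the inequality in (7). Apply Proposition 2 to the run obtained by replacing all later perturbations by zero. This gives

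$$\sum_{l\le k}\alpha_l(\|Az_{l-1}\|+\sigma)\le Wt\nu .$$

Since $\|v_l-v_{l-1}\|_A=\alpha_l\|Az_{l-1}\|$, the points $v_{k-1}$ and $v_k$ lie in the ball. Also $\|z_{k-1}-z_0\|\le2Wt\nu$, so $\omega\|z_{k-1}\|\le5W\omega\|z_0\|=\sigma$. Now (12) shows that $q_k$ satisfies (7). By induction, (7) holds for all $k$, and (13) follows.

Let $d=z_m-p_j(A)z_0$. By (9), $\|d\|\le\eta Wt\nu$ and $\|Ad\|\le\nu$. Therefore

$$\begin{aligned}\|F(v_m)\|^2&=\|p_j(A)r\|^2+2\langle Ap_j(A)z_0,d\rangle+\langle Ad,d\rangle\\&\le\|(I+tA)^{-1}r\|^2+3\eta Wt\nu^2\le\|(I+tA)^{-1}r\|^2+tD^2+t\sigma^2 .\end{aligned}$$

The first two terms of the last expression add up to $\langle(I+tA)^{-1}r,r\rangle$. This proves (14). $\square$

**Remark 2.** Theorem 1 already covers a class of monotone equations that need not be differentiable or of gradient type. Let $\kappa=L/\mu$, and take the least $j$ with $\theta^j\ge\kappa$. Given $\beta>0$, there are $M$ and $C$, depending only on $\beta$, such that $m_j\le C\kappa^{1/2+\beta}$ and $6W_j\le C\kappa^\beta$. If (12) holds on $\mathbb R^n$ with $\omega=0$ and $\eta\le\kappa^{-\beta}/C$, then every cycle halves $\|F\|^2$.

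## 3 Application in solving steady state reaction-diffusion problems

Let $h=1/(N+1)$. Vectors are functions on the nodes $\{h,\dots,Nh\}^2$, extended by zero to the boundary nodes. We use

$$\langle v,w\rangle=h^2\sum_xv_xw_x$$

and the corresponding norms $\|\cdot\|_p$, with $\|\cdot\|=\|\cdot\|_2$. For a grid edge $e=(x,y)$, put $\nabla_ew=w_x-w_y$. Let $\|\nabla w\|^2=\sum_e(\nabla_ew)^2$, and let $\|\cdot\|_*$ be the dual norm. The system (1) is defined by

$$\langle A(v)w,\psi\rangle=\sum_e\delta_e(v)\,\nabla_ew\,\nabla_e\psi,\qquad G(v)_x=g(x,v_x).$$

As in [1, Section 3], $\delta_e(v)=\delta(y,v_y)$, where $y$ is the right or upper end of $e$. The proofs apply equally if the values at the two ends are averaged.

**Conditions on the data**

(I) $0<\delta_{min}\le\delta(x,\varphi)\le\delta_{max}$, and $\delta(x,\cdot)$ is Lipschitz on $\mathbb R$ with constant $\Lambda$.

(II) $g(x,\cdot)$ is nondecreasing and Lipschitz on $\mathbb R$ with constant $\Lambda$.

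(III) $\|F(0)\|\le R$ and $\|F(v_0)\|\le R$.

Condition (III) holds with $v_0=0$ whenever $|g(x,0)-s(x)|\le R$. The letters $c,C$ denote positive constants that depend only on $\delta_{min},\delta_{max},\Lambda,R$. The phrase "for large $N$" refers to a threshold depending on the same four numbers. No relation among these numbers is required.

We use the standard planar inequalities

$$\|w\|\le C\|\nabla w\|,\qquad \|w\|_4^2\le C\|w\|\,\|\nabla w\|,\qquad \|w\|^2\le C\|w\|_1\|\nabla w\|, \tag{15}$$

$$\|w\|_\infty\le C\sqrt{\ln(1/h)}\,\|\nabla w\|. \tag{16}$$

These are the Poincaré, Ladyzhenskaya, Nash and discrete Sobolev inequalities, applied to the piecewise linear interpolant of $w$. For the last one, see [17, Section 4.9].

For any $u,v$ we can write $F(v)-F(u)=J(v-u)$, where the matrix $J=J(u,v)$ is given by

$$\langle Jw,\psi\rangle=\sum_e\big(\delta_e(v)\nabla_ew+b_e\,w_{e^*}\nabla_eu\big)\nabla_e\psi+\langle\bar gw,\psi\rangle. \tag{17}$$

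Here $e^*$ is an end of $e$ at which $|v-u|$ is largest, with a fixed rule for ties. The coefficients are the difference quotients

$$b_e=\frac{\delta_e(v)-\delta_e(u)}{(v-u)_{e^*}},\qquad \bar g_x=\frac{g(x,v_x)-g(x,u_x)}{v_x-u_x},$$

where $0/0=0$. Thus $|b_e|\le\Lambda$ and $0\le\bar g\le\Lambda$. Define

$$\mathcal B_u(w)^2=\sum_{e=(x,y)}(\nabla_eu)^2(w_x^2+w_y^2).$$

From (17) we get, for all $w$,

$$\|(J-A(v))w\|_*\le\Lambda\mathcal B_u(w)+C\|w\|,\qquad \langle Jw,w\rangle\ge\tfrac12\delta_{min}\|\nabla w\|^2-C\mathcal B_u(w)^2. \tag{18}$$

Suppose in addition that

$$\Lambda|\nabla_eu|\le\delta_{min}/2\quad\text{for every edge }e, \tag{19}$$

a condition of the kind used in [18]. Then the expression in parentheses in (17) has the form $aw_x-a'w_y$ with $a,a'>0$. So $J$ has nonpositive off-diagonal entries and nonnegative column sums. A system $w'=-J(\tau)w$ with such matrices preserves nonnegativity and does not increase $\|w\|_1$.

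Proposition 3 states Nash's estimates for time-dependent coefficients on a lattice. We quote them, rescaled to mesh size $h$, from [19, Appendix B].

**Proposition 3.** *Let $a_{xy}(\tau)=a_{yx}(\tau)\in[\delta_{min},\delta_{max}]$ be continuous functions of $\tau$, attached to the edges of $h\mathbb Z^2$. There are $\gamma\in(0,1)$ and $C$, depending only on $\delta_{min}$ and $\delta_{max}$, such that every bounded solution of*

$$w_x'+h^{-2}\sum_{y\sim x}a_{xy}(\tau)(w_x-w_y)=0,\qquad\tau\ge0,$$

*satisfies*

$$\|w(\tau)\|_\infty\le C\tau^{-1/2}\|w(0)\|,\qquad |w_x(\tau)-w_y(\tau)|\le C\big(|x-y|/\sqrt\tau\big)^\gamma\|w(0)\|_\infty .$$

Both estimates remain valid on the square with zero boundary values. The first follows by comparison. The second follows by reflecting $w$ oddly, and the coefficients evenly, across the sides.

Let $u(\tau)$ be the *trajectory* defined by $u'=-F(u)$ and $u(0)=v_0$. Proposition 4 shows that, along it, the nonmonotone part of $J$ is of lower order.

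**Proposition 4.** *Let (I)–(III) hold and let $N$ be large. For every $\tau\ge0$, the vector $u=u(\tau)$ satisfies (19) and $\|F(u)\|+\|\nabla u\|\le C$. Moreover,*

$$\mathcal B_u(w)\le C\big(\rho^\gamma\|\nabla w\|+\rho^{\gamma-1}\|w\|\big)\qquad\text{for all }w\text{ and }0<\rho\le1. \tag{20}$$

*Proof.* By (I), (II) and (15),

$$\langle F(v),v\rangle\ge\delta_{min}\|\nabla v\|^2-R\|v\|\ge c\|v\|^2-R\|v\|. \tag{21}$$

Hence $\|v_0\|\le C$, the trajectory exists for all $\tau\ge0$, and $\|u(\tau)\|\le C$.

*Hölder continuity.* Extend $u$ by $u(\tau)=v_0$ for $\tau<0$. Then $u'+A(u)u=f$, where $f=s-G(u)$ for $\tau>0$ and $f=F(v_0)+s-G(v_0)$ for $\tau<0$. In both cases $\|f\|\le C$.

Let $P(\tau,\tau')$ be the solution operator of $w'+A(u(\tau))w=0$. Divide $[\tau',\tau]$ into three equal parts. Use exponential decay in $\|\cdot\|$ on the first part, and the two estimates of Proposition 3 on the others. The $\gamma$-Hölder seminorm of $P(\tau,\tau')f(\tau')$ is then at most

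$$C(\tau-\tau')^{-(1+\gamma)/2}e^{-c(\tau-\tau')}.$$

Since $u(\tau)=\int_{-\infty}^\tau P(\tau,\tau')f(\tau')\,d\tau'$, we obtain $|u_x-u_y|\le C|x-y|^\gamma$ for all nodes, including boundary nodes. This gives (19) for large $N$.

*A preliminary bound for $\mathcal B_u$.* Let $\rho\ge h$. Suppose first that $w$ is supported in a square of side $2\rho$, and let $\bar u$ be a value of $u$ in that square. The discrete product rule gives

$$\langle A(u)u,(u-\bar u)w^2\rangle\ge\tfrac12\delta_{min}\mathcal B_u(w)^2-C\rho^\gamma\mathcal B_u(w)\|\nabla w\|.$$

Therefore

$$\mathcal B_u(w)^2\le C\rho^{2\gamma}\|\nabla w\|^2+C\rho^\gamma\langle|A(u)u|,w^2\rangle .$$

For general $w$, choose functions $\chi_i$ with $\sum_i\chi_i^2=1$ and Lipschitz constants $C/\rho$, supported in such squares with bounded overlap. Apply the last inequality to each $\chi_iw$ and add. Put $r=F(u)$. Since $A(u)u=r+f$, the second inequality in (15) yields

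$$\mathcal B_u(w)^2\le C\big(\rho^{2\gamma}\|\nabla w\|^2+\rho^{2\gamma-2}\|w\|^2+\rho^\gamma(\|r\|+1)\|w\|\,\|\nabla w\|\big). \tag{22}$$

This also holds for $\rho<h$, because $\mathcal B_u(w)^2\le Ch^{2\gamma-2}\|w\|^2$.

*The residual.* The difference $w=u(\cdot+\epsilon)-u$ solves $w'=-J(u,u(\cdot+\epsilon))w$, so $\|w\|_1$ does not increase. Dividing by $\epsilon$ and letting $\epsilon\to0$ gives $\|r(\tau)\|_1\le\|r(0)\|_1\le R$. By (15), $(\|r\|+1)\|r\|\le C\|\nabla r\|$. Thus (22) gives

$$\mathcal B_u(r)^2\le C\rho^\gamma\|\nabla r\|^2+C\rho^{-2}\|r\|^2.$$

The function $r$ is locally Lipschitz, and almost everywhere $\langle r',r\rangle=-\lim_{\epsilon\to0}\langle J(u,u(\cdot+\epsilon))r,r\rangle$. Using (18) and a small fixed $\rho$, we find

$$\frac{d}{d\tau}\|r\|^2\le-c\|\nabla r\|^2+C\|r\|^2\le-c\|r\|^4+C\|r\|^2 .$$

Hence $\|r\|\le C$. Now (22) implies (20), and (21) implies $\|\nabla u\|\le C$. $\square$

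Let $u$ be a point of the trajectory, let $v$ be arbitrary, and let $J=J(u,v)$. By (18) and (20),

$$\langle Jw,w\rangle\ge c\|\nabla w\|^2-C\|w\|^2,\qquad \|Jw\|_*\le C\|\nabla w\|. \tag{23}$$

Taking $w=v-u$, we obtain

$$\|F(v)-F(u)\|_*^2+\|\nabla(v-u)\|^2\le C\big(\|F(v)-F(u)\|\,\|v-u\|+\|v-u\|^2\big). \tag{24}$$

Proposition 5 takes the place of monotonicity.

**Proposition 5.** *Let (I)–(III) hold and let $N$ be large. Let $V(\tau)$ be a locally Lipschitz curve, and put $\zeta=V'+F(V)$. Then*

$$\|V(\tau)-u(\tau)\|^2\le Ce^{-c\tau}\|V(0)-u(0)\|^2+C\int_0^\tau e^{-c(\tau-\tau')}\|\zeta(\tau')\|_*^2\,d\tau'. \tag{25}$$

*Proof.* Put $J(\tau)=J(u(\tau),V(\tau))$, and let $U(\tau,\tau')$ be the solution operator of $w'=-Jw$. We claim that

$$\|U(\tau,\tau')\|\le Ce^{-c(\tau-\tau')}. \tag{26}$$

The argument is the same for every initial time, so take $\tau'=0$. Let $w(0)\ge0$ and $\|w(0)\|_1=1$. By (19), $w\ge0$ and $\|w\|_1\le1$. By (23) and (15), $(\|w\|^2)'\le-c\|w\|^4+C\|w\|^2$. Hence $\|w(\tau)\|\le C$ for $\tau\ge1$.

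Suppose that $\|w\|_1\ge1/2$ on $[1,\tau_1]$. On this interval, the Cauchy–Schwarz inequality shows that $w\ge1/4$ at no fewer than $ch^{-2}$ nodes. We use a logarithmic estimate as in [20]. For $0<\epsilon<1/4$, put

$$\psi=\frac{w}{\epsilon+w},\qquad D_e=\frac{|\nabla_ew|}{\sqrt{(\epsilon+w_x)(\epsilon+w_y)}} .$$

If $q\ge1$ is the ratio of the two factors under the root, then $D_e=q^{1/2}-q^{-1/2}$. Consequently

$$\nabla_ew\,\nabla_e\psi=\epsilon D_e^2,\qquad w_{e^*}|\nabla_e\psi|\le\epsilon D_e(1+D_e),\qquad D_e\ge|\nabla_e\ln(1+w/\epsilon)|.$$

By (17), (19), the bound $\|\nabla u\|\le C$ and Poincaré's inequality,

$$\langle Jw,\psi\rangle\ge\epsilon\sum_e\big(\tfrac12\delta_{min}D_e^2-\Lambda|\nabla_eu|D_e\big)\ge\epsilon\big(c\ln^2(1/(4\epsilon))-C\big).$$

Fix $\epsilon$ so that the right side is at least $\epsilon$. The quantity $\|w-\epsilon\ln(1+w/\epsilon)\|_1$ lies in $[0,1]$ and has derivative $-\langle Jw,\psi\rangle$. It follows that $\tau_1\le1+1/\epsilon$.

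Splitting general data into positive and negative parts, we conclude that $U$ halves $\|\cdot\|_1$ in bounded time. We have also shown that it maps $\|\cdot\|_1$ boundedly into $\|\cdot\|$ in unit time. By (23), it is bounded in $\|\cdot\|$ over shorter times. This proves (26).

The difference $y=V-u$ solves $y'+Jy=\zeta$. Let $y_1$ solve $y_1'+(J+K)y_1=\zeta$ with $y_1(0)=0$. For a large constant $K$, (23) gives

$$(\|y_1\|^2)'+\|y_1\|^2\le C\|\zeta\|_*^2 .$$

The remainder $y_2=y-y_1$ solves $y_2'+Jy_2=Ky_1$ with $y_2(0)=y(0)$. Variation of constants, (26) and the Cauchy–Schwarz inequality now give (25), with a smaller $c$. $\square$

By (21) and Brouwer's theorem, (1) has a solution $v_*$. Propositions 4 and 5 apply to the constant trajectory $v_*$. Taking $V$ constant and letting $\tau\to\infty$ in (25), we get

$$\|v-v_*\|\le C\|F(v)\|\qquad\text{for all }v. \tag{27}$$

Thus, for large $N$, the solution is unique and the stopping test controls the error.

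We run Algorithm 1 with the parameters

$$L=8\delta_{max}h^{-2},\qquad M=50+\big\lfloor\sqrt{\ln N}\big\rfloor,\qquad j=\max\big\{i:\theta^i\le N^{2-1/\sqrt{\ln M}}\big\}. \tag{28}$$

Write $t=t_j$, $T=T_j$, $W=W_j$ and $\rho=t^{1/50}$. Then

$$\ln\frac1t=\frac{\ln N}{\sqrt{\ln M}}+O(\ln M),\qquad \ln W=O\Big(M\ln M+\frac{\ln\ln M}{\ln M}\ln N\Big).$$

Together with (5), this shows that, as $N\to\infty$,

$$m_j\le N^{1+o(1)},\qquad 1/t=N^{o(1)},\qquad \rho^{\beta}\,W\ln N\to0\ \text{ for every fixed }\beta>0. \tag{29}$$

Theorem 2 is our main result.

**Theorem 2.** *Let (I)–(III) hold, and let $N\ge N_0(\delta_{min},\delta_{max},\Lambda,R)$. Apply Algorithm 1 to (1) with the parameters (28) and with $0<\varepsilon\le1/2$. The following statements hold.*

1. *The algorithm stops after at most $N^{1+o(1)}\ln(1/\varepsilon)$ evaluations of $F$, at a point $v$ with $\|F(v)\|\le\varepsilon$ and $\|v-v_*\|\le C\varepsilon$. The term $o(1)$ is uniform in $\varepsilon$ and over all data satisfying (I)–(III) with the given constants.*
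2. *Every iterate $w$ of cycle number $i+1$ satisfies $\|w-u(iT)\|_\infty\le\rho$, and $\rho\to0$ as $N\to\infty$.*
3. *Suppose that $a\le0\le b$, that $v_0\in[a,b]^n$, and that $g(x,a)\le s(x)\le g(x,b)$ at all nodes. Then all iterates belong to $[a-\rho,b+\rho]^n$.*

*Proof.* We first analyze a cycle that starts at a point $v$, with $r=F(v)$, such that

$$\|r\|\le\rho^{-7},\qquad \|\nabla(v-u)\|\le\rho^2 \tag{30}$$

for some point $u$ of the trajectory. Take $A=A(v)$. Its eigenvalues lie in $[c,L]$. The norms $\|\cdot\|_A$ and $\|\cdot\|_{A^{-1}}$ are equivalent to $\|\nabla\cdot\|$ and $\|\cdot\|_*$, with constants independent of $N$.

Let $w,w'$ belong to $\mathcal O=\{w:\|\nabla(w-u)\|\le2\rho^2\}$, and put $y=w'-w$. Then

$$F(w')-F(w)-Ay=\big(J(w,w')-A(w')\big)y+\big(A(w')-A(v)\big)y .$$

We have

$$\mathcal B_w(y)\le\mathcal B_u(y)+\sqrt2\,\|y\|_\infty\|\nabla(w-u)\|,\qquad \|(A(w')-A(v))y\|_*\le\Lambda\|w'-v\|_\infty\|\nabla y\|.$$

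Combine these bounds with (16), (18), (20) and (29), and use $\|y\|^2\le\|\nabla y\|\,\|y\|_*$. The result is

$$\|F(w')-F(w)-Ay\|_*\le C\big(\rho^\gamma\|\nabla y\|+\rho^{\gamma-1}\|y\|\big)\le C\rho^\gamma\big(\|\nabla y\|+\rho^{-2}\|y\|_*\big). \tag{31}$$

So (12) holds on $\mathcal O$ with $\eta=C\rho^\gamma$ and $\omega=\rho^{-2}$. By (29) and $t=\rho^{50}$, part i) of Assumption 1 holds for large $N$, and

$$\sigma\le\rho^{-3}\|r\|_*,\qquad \Delta\le\rho^{24}\|r\|\le\rho^{17}.$$

The ball of radius $\Delta$ therefore lies in $\mathcal O$, and Theorem 1 applies. All iterates of the cycle belong to $\mathcal O$, and the last one, $v^+$, satisfies

$$\|F(v^+)\|^2\le\frac{\|r\|^2}{1+ct}+t\rho^{-6}\|r\|_*^2. \tag{32}$$

Let $V$ move linearly from $v$ to $v^+$ in time $T$. Then $-V'=T^{-1}\sum_k\alpha_kF(v_{k-1})$ is a convex combination of residuals of the cycle, so (13) gives $\|V'+r\|_*\le C\Delta$. Since $V$ stays in the ball, (31) gives $\|F(V)-r\|_*\le C\rho^{-2}\Delta$. Hence

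$$\|V'+F(V)\|_*\le C\rho^{22}\|r\|. \tag{33}$$

Now let $v^i$ be the point reached after $i$ cycles, ignoring the stopping test. Let $V$ be the piecewise linear curve with $V(iT)=v^i$. Fix $c_0>0$ smaller than one eighth of the constants $c$ in (25) and (32). We prove by induction that

$$\|F(v^i)\|^2\le\rho^{-14}e^{-c_0iT},\qquad \|\nabla(v^i-u(iT))\|\le\rho^2. \tag{34}$$

This is true for $i=0$. Suppose that it holds up to the index $i$. Then (30) holds at the start of each of the first $i+1$ cycles. By (33), $\|V'+F(V)\|_*^2\le C\rho^{30}e^{-c_0\tau}$ for $\tau\le(i+1)T$. Apply Proposition 5 to the trajectory $u$ and to the constant trajectory $v_*$. For these $\tau$ we obtain

$$\|V(\tau)-u(\tau)\|\le C\rho^{15},\qquad \|V(\tau)-v_*\|^2\le Ce^{-c_0\tau}, \tag{35}$$

with $C$ independent of $i$. Inequality (24) at $v_*$ now gives $\|F(v^i)\|_*^2\le C\rho^{-7}e^{-c_0iT}$. By (32) and $T\le2t$, for large $N$,

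$$\|F(v^{i+1})\|^2\le\Big(\frac1{1+ct}+Ct\rho\Big)\rho^{-14}e^{-c_0iT}\le\rho^{-14}e^{-c_0(i+1)T}.$$

Inequality (24) at $u((i+1)T)$, together with (35), then gives

$$\|\nabla(v^{i+1}-u((i+1)T))\|^2\le C\rho^{-7}\rho^{15}\le\rho^4 .$$

This completes the induction.

By (34), the algorithm stops after at most $1+Ct^{-1}\ln(\rho^{-7}/\varepsilon)$ cycles. Statement 1 follows from (29) and (27). The iterates of cycle $i+1$ satisfy $\|\nabla(w-u(iT))\|\le2\rho^2$, so (16) and (29) give statement 2.

Under the hypotheses of statement 3, a point $v\in[a,b]^n$ has $F(v)_x\ge0$ when $v_x=b$, and $F(v)_x\le0$ when $v_x=a$. The trajectory therefore stays in $[a,b]^n$, and statement 3 follows from statement 2. $\square$

**Remark 3.** (i) Under the hypotheses of statement 3, and for large $N$, the iterates are strictly feasible for any fixed bounds $a'<a$ and $b'>b$. No projection or shortening of steps is needed.

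(ii) Statement 2 is also a result on time integration. Forward Euler steps of the lengths in $S_j$ follow the semidiscrete quasilinear parabolic equation uniformly for all time, with error tending to zero. They use $h^{-1-o(1)}$ steps per unit time, whereas stable constant steps require order $h^{-2}$.

## 4 Optimality results

Classical arguments show that Theorem 2 cannot be improved beyond the factor $N^{o(1)}$, even for linear problems.

**Proposition 6.** *There are absolute constants $\varepsilon_0,c>0$ such that the following statements hold for large $N$, with $g=0$ and $v_0=0$.*

1. *Let $\delta=1$, and let $s$ be the indicator function of $\{x_1\le1/2\}$. If $v_k\in\operatorname{span}\{F(v_0),\dots,F(v_{k-1})\}$ for all $k\ge1$, then $\|F(v_k)\|\ge\varepsilon_0$ for $k\le N/2$.*
2. *Suppose that fixed step-lengths $\alpha_1,\dots,\alpha_k$ in (3) give $\|F(v_k)\|\le\varepsilon<1$ for every constant $\delta\in[1,4]$ and every $s$ with $\|s\|=1$. Then $k\ge cN\ln(1/\varepsilon)$.*

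*Proof.* We first prove 1. Let $A$ be the five-point Laplacian. The first residual is $-s$, and each further evaluation extends the support by at most one column. So $v_k$ vanishes on the last column when $k\le N/2$. Put

$$\psi_x=\sinh(\beta x_1)\sin(\pi x_2),\qquad\text{where }\ \sinh(\beta h/2)=\sin(\pi h/2).$$

Then $A\psi$ vanishes outside the last column. Hence $\langle F(v_k),\psi\rangle=-\langle s,\psi\rangle$, and $\|F(v_k)\|\ge\langle s,\psi\rangle/\|\psi\|$. This quotient has a positive limit, because $\beta\to\pi$.

Now we prove 2. The numbers $\lambda_i=8h^{-2}\sin^2(i\pi h/2)$, $1\le i\le N$, are eigenvalues of $A$, and $\lambda_{i+1}\le4\lambda_i$. Thus the products $\delta\lambda_i$ cover $[20,16h^{-2}]$. Taking eigenvectors for $s$, we see that the polynomial of $(\alpha_1,\dots,\alpha_k)$ has modulus at most $\varepsilon$ on this interval. By Chebyshev's extremal property,

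$$\varepsilon\ge\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^k,\qquad \kappa=\tfrac45h^{-2},$$

which gives the claim. $\square$

## 5 Final remarks

Under (I)–(III), the number of residual evaluations needed to solve the planar problem to a fixed small accuracy, by linear combinations of residuals, is $N^{1+o(1)}$. This is also the order needed for Poisson's equation. Nonlinear diffusion, discontinuous coefficients and the absence of monotonicity do not change the exponent, and the plain residual iteration attains it.

The result is asymptotic. The term $o(1)$ decreases very slowly, and the threshold $N_0$ supplied by the proof is very large, so we make no claim of practical efficiency for the parameters (28). Our step-lengths are predetermined, and the theorem gives no rate for the spectral step-lengths of [1,2].

We do not know whether the factor $N^{o(1)}$ can be removed. The proof uses the dimension two through (15) and (16), and it uses a bound on the initial residual. Three-dimensional problems and arbitrary starting points in a box are not covered.
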